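\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Normalized Stochastic Gradients Cannot Adapt to Local H\"older Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
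\maketitle

\begin{abstract}
\citet{Orabona23} obtained the rate $T^{-(1+\nu)/2}$ from normalized gradients under local H\"older smoothness, and left the stochastic case open. I prove that this rate is out of reach for normalized stochastic gradients, even if the sampled losses are convex, share a minimizer, and have a smooth average. For every $\nu\in[0,1]$, the minimax rate over all methods that choose their queries from such gradients is $T^{-1/2+o(1)}$. On the same problems, AdaGrad-norm keeps the rate $T^{-(1+\nu)/2}$. A polynomial gap remains even if every sampled loss is globally smooth.
\end{abstract}

\section{Introduction}

\citet{Orabona23}, building on \citet{Levy17}, compares two ways to adapt to an unknown H\"older exponent $\nu$. AdaGrad-norm divides the gradient by a quantity accumulated over the whole run. Normalization divides it by its own norm. With exact gradients, both give the rate $T^{-(1+\nu)/2}$, so the norms play no necessary role in choosing the iterates.

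This note asks whether the same is true for stochastic gradients. In general, normalization introduces a bias that can move the solution. So, I consider the favorable case of \emph{interpolation}, in which all the sampled losses have a common minimizer. Here, every normalized gradient defines a halfspace that contains the solution, and normalized gradient descent converges. Since unnormalized methods keep their fast rates under interpolation, one might expect that a good enough online learner would do the same with normalized gradients.

I will show that no algorithm does. As a warm-up, Theorem~\ref{thm:smooth} gives a lower bound of order $T^{-3/4}$ when every sample is smooth, against $O(1/T)$ for AdaGrad-norm. The main result, Theorem~\ref{thm:main}, determines the exponent under the local smoothness condition of \citet{Orabona23}. It is $1/2$ for every $\nu$, as if the losses were only Lipschitz.

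\section{Definitions and Setup}

All norms are Euclidean unless marked otherwise, $[n]=\{1,\dots,n\}$, and $O(\cdot)$ hides universal constants. A function is $L$-smooth if its gradient is $L$-Lipschitz.

\paragraph{Local H\"older Smoothness}
Theorem 2 of \citet{Orabona23} assumes that
\[
\|\nabla f(\bx)\|\le \alpha^{\frac{\nu}{1+\nu}}L(\bx)^{\frac1{1+\nu}}(f(\bx)-f(\bx^\star))^{\frac{\nu}{1+\nu}},
\]
and its bound is proportional to the geometric mean of the values $L(\bx_t)$. I impose this condition on every sample, with $\alpha=2$ and $L\equiv1$, so the choice of the mean is irrelevant. Other constants are obtained by rescaling.

\begin{definition}
For $\nu\in[0,1]$, an instance in $\cP_\nu$ is a distribution over differentiable convex functions $f:\R^d\to[0,\infty)$ that vanish at a common point $\bx^\star$ with $\|\bx^\star\|\le2$ and satisfy
\begin{equation}
\label{eq:local}
\|\nabla f(\bx)\|\le(2f(\bx))^{\frac{\nu}{1+\nu}}\qquad\text{for all }\bx\in\R^d,
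\end{equation}
where $0^0=1$. The objective is $F=\E f$, whose minimum is $0$.
\end{definition}

The hard instances will use the one-sided Huber function $H$, where $H(r)$ is $0$ for $r\le0$, $r^2/2$ for $r\in[0,1]$, and $r-1/2$ for $r\ge1$. Since $H'=\min(1,\sqrt{2H})$, we have the following recipe: if $g$ is convex, differentiable, $1$-Lipschitz, and $g(\bx^\star)\le0$, then $f=H(g)$ is a valid sample for all $\nu\in[0,1]$ at once.

\paragraph{Setup}
In round $t=1,\dots,T$, a method queries a point $\bx_t\in\R^d$ and an independent sample $f_t$ is drawn. Let $\bg_t=\nabla f_t(\bx_t)$ and $\bq_t=\bg_t/\|\bg_t\|$, where the normalization of the zero vector is zero.

\begin{definition}
A method is \emph{normalized} if each $\bx_t$ is a measurable function of a random seed and $\bq_1,\dots,\bq_{t-1}$. Its output $\hat\bx$ can be any measurable function of the seed and of $(\bx_t,f_t(\bx_t),\bg_t)_{t\le T}$.
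\end{definition}

There is no restriction on computation, on the size of the queries, or on their span. The output is allowed to see the norms because the reduction of \citet{Orabona23} uses them in its final average.

The following upper bounds are standard. I include the proof to fix the benchmarks.

\begin{theorem}
\label{thm:upper}
Consider an instance in $\cP_\nu$, and let $\bx_1=\boldsymbol 0$ and $\hat\bx=\frac1T\sum_t\bx_t$. The normalized method $\bx_{t+1}=\bx_t-2\bq_t/\sqrt T$ has $\E F(\hat\bx)\le12/\sqrt T$. AdaGrad-norm, projected on the ball of radius $2$, has $\E F(\hat\bx)\le72\,T^{-(1+\nu)/2}$.
\end{theorem}
\begin{proof}
Let $A=\frac1T\sum_tf_t(\bx_t)$, so that $\E F(\hat\bx)\le\E A$. For the first method, let $\gamma_t=\langle\bq_t,\bx_t-\bx^\star\rangle\ge0$. From
\[
\|\bx_{t+1}-\bx^\star\|^2\le\|\bx_t-\bx^\star\|^2-4\gamma_t/\sqrt T+4/T
\]
we get $\sum_t\gamma_t\le2\sqrt T$ and $\gamma_t\le\sqrt8$. Convexity gives $f_t(\bx_t)\le\|\bg_t\|\gamma_t$, so \eqref{eq:local} implies $f_t(\bx_t)\le2^\nu\gamma_t^{1+\nu}\le6\gamma_t$.

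With stepsizes $(8/\sum_{i\le t}\|\bg_i\|^2)^{1/2}$, projected online gradient descent on a set of diameter $4$ has regret at most $6(\sum_t\|\bg_t\|^2)^{1/2}$ \citep{StreeterM10,Orabona19}. By \eqref{eq:local} and Jensen's inequality, $A\le6T^{-1/2}(2A)^{\nu/(1+\nu)}$. Solving for $A$ gives the second claim.
\end{proof}

\section{Warm-up: Smooth Samples Already Require the Gradient Norms}

From now on, $T$ is larger than a universal constant.

\begin{theorem}
\label{thm:smooth}
There is a dimension $d\le3T^{13}$ in which, for every normalized method, some instance in $\bigcap_\nu\cP_\nu$ with $1$-smooth samples gives
\[
F(\hat\bx)\ge c_0\,T^{-3/4}
\]
with probability at least $0.9$. Here, $c_0>0$ is a universal constant.
\end{theorem}

In the hard instance, each sample asks the method to increase one of $n$ coordinates. Only one coordinate has to move far, and the directions alone do not tell which one. The other requests are still consistent with $\bx^\star$, thanks to a small component along a hidden vector. The tools for hiding this vector will be used again in the next section.

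\begin{lemma}
\label{lemma:copies}
Let $\bv,\bchi_1,\dots,\bchi_T$ be independent $\cN(0,\Id/m)$ vectors in $\R^m$, $\tau\ge2\sqrt T$, and $\tilde\bv_t=\bv+\tau\bchi_t$. For $t\le T+1$, let $\by_t$ be a function of $\tilde\bv_1,\dots,\tilde\bv_{t-1}$ and of a random element independent of $(\bv,\bchi_1,\dots,\bchi_T)$. With probability $1-O(\tau^4/m)$, we have $\|\bv\|\in[0.9,1.1]$ and
\begin{gather*}
\|\tilde\bv_t\|\le2\tau,\qquad\langle\tilde\bv_t,\bv\rangle\ge\tfrac12,\qquad|\langle\tilde\bv_t,\by_t\rangle|\le\tfrac{2\sqrt T}{\tau}\|\by_t\|\qquad(t\le T),\\
|\langle\bv,\by_t\rangle|\le\tfrac{2\sqrt T}{\tau}\|\by_t\|\qquad(t\le T+1)~.
\end{gather*}
\end{lemma}
\begin{proof}
All the tail bounds below are Chebyshev's inequality. An $\cN(0,\Id/m)$ vector has norm outside $[0.9,1.1]$ with probability $O(1/m)$. Given $\bv$, we have $\tau|\langle\bchi_t,\bv\rangle|>\|\bv\|/4$ with probability $O(\tau^2/m)$. So, given any $\bv$ with norm in $[0.9,1.1]$, the first two inequalities fail with probability $O(\tau^2/m)$ for each $t$.

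Given the variables that determine $\by_t$, the vector $\bv$ is Gaussian with mean $\bmu_t=\sum_{j<t}\tilde\bv_j/(\tau^2+t-1)$ and covariance at most $\Id/m$. Hence, $\langle\bv-\bmu_t,\by_t\rangle$ and $\langle\tilde\bv_t-\bmu_t,\by_t\rangle$ are conditionally centered, with variance at most $2\tau^2\|\by_t\|^2/m$. They exceed $0.9\sqrt T\|\by_t\|/\tau$ in absolute value with probability $O(\tau^4/(Tm))$. Finally, $\bmu_t\sim\cN(0,\frac{t-1}{\tau^2+t-1}\Id/m)$, so $\|\bmu_t\|\le1.1\sqrt T/\tau$ except with probability $O(1/m)$. A union bound completes the proof.
\end{proof}

\paragraph{The hidden minimizer}
Fix integers $1\le k\le n\le T$ and set
\[
\sigma=\frac1{1000\sqrt T},\qquad\tau_v=40\sqrt T,\qquad\tau_w=\frac{2\sqrt T}{\sigma^5},\qquad m=T^{13},\qquad d=n+2m~.
\]
Write $\bx=(\bu,\by,\bz)\in\R^n\times\R^m\times\R^m$. Independently, draw a uniform $k$-subset $I$ of $[n]$ and $\bv,\bw\sim\cN(0,\Id/m)$. The triple $(I,\bv,\bw)$ will specify the instance, whose minimizer is
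\[
\bx^\star=(\boldsymbol1_I/k,\ \bv,\ \bw)~.
\]
The triple is \emph{admissible} if $\|\bv\|,\|\bw\|\in[0.9,1.1]$, in which case $\|\bx^\star\|\le2$.

Each sample is built from a fresh \emph{ticket}, whose parts are independent given the triple. They are a uniform index in $[n]$, noisy copies $\tilde\bv$ and $\tilde\bw$ as in Lemma~\ref{lemma:copies} with noise levels $\tau_v$ and $\tau_w$, and $3n$ standard exponential variables. The warm-up uses only the index and $\tilde\bv$ in its formulas. A ticket is \emph{regular} if
\[
\|\tilde\bv\|\le2\tau_v,\qquad\langle\tilde\bv,\bv\rangle\ge\tfrac12,\qquad\langle\tilde\bw,\bw\rangle\ge\tfrac12~.
\]
An irregular ticket always gives the sample $f\equiv0$. By the first paragraph of the last proof, for every admissible triple a ticket is regular with probability at least $1/2$.

Define $N(\bx)=\sqrt{1+\|\bx\|^2}$, $P(\bu)=\sum_{i=1}^n(\sqrt{u_i^2+\sigma^2}-\sigma)$, and
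\[
s(\bx)=\sigma\big(N(\bx)+P(\bu)-10\langle\tilde\bv,\by\rangle\big),\qquad\qquad\ell(\bx)=\frac\sigma8N(\bx)-2\langle\bw,\bz\rangle~.
\]
I will often omit the argument $\bx$. For a given ticket, call $\bx$ \emph{tame} if $|\langle\tilde\bv,\by\rangle|\le\|\by\|/20$, and call the coordinate $i\in[n]$ \emph{high} at $\bx$ if $u_i\ge s(\bx)/2$.

\begin{lemma}
\label{lemma:scale}
For an admissible triple and a regular ticket, $s$ and $\ell$ are convex, $3$-Lipschitz, and $2$-smooth, with $s(\bx^\star)\le0$ and $\ell(\bx^\star)\le-1$. For any ticket, at a tame point we have $\sigma N/2\le s\le N$, and at most $18/\sigma$ coordinates are high.
\end{lemma}
\begin{proof}
The function $N$ is convex, $1$-Lipschitz, and $1$-smooth, while $P$ is convex, $\sqrt n$-Lipschitz, and $(1/\sigma)$-smooth. Also, $10\sigma\|\tilde\bv\|\le0.8$. This gives the regularity claims. Since $P(\bu)\le\|\bu\|_1$, we have $s(\bx^\star)\le\sigma(\sqrt5+1-5)\le0$. Moreover, $\ell(\bx^\star)\le\sigma-1.62$.

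At a tame point, $\sigma(N/2+P)\le s\le\sigma(3/2+\sqrt n)N\le N$. The ratio $(\sqrt{u^2+\sigma^2}-\sigma)/u$ is increasing in $u>0$ and equals $\sqrt{17}-4>1/9$ at $u=\sigma/4$. A high coordinate has $u_i\ge s/2\ge\sigma/4$, so it contributes at least $s/18$ to $P$. The count follows from $P\le s/\sigma$.
\end{proof}

\paragraph{Simulated runs}
In a \emph{simulated run}, the method receives in round $t$ an answer $\bq^\circ_t$ computed from $\bx_t$, $I$, and the $t$-th ticket, with no other access to $\bv$ and $\bw$. The run is \emph{good} if the triple is admissible and, for all $t\le T$, the ticket is regular, $\bx_t$ is tame, and
\begin{equation}
\label{eq:good}
|\langle\tilde\bw_t,\bz_t\rangle|\le\sigma^5N(\bx_t),\qquad\qquad\ell(\bx_t)\le\sigma N(\bx_t)/7~.
\end{equation}
Both constructions will also specify a \emph{stripped sample} $f^\circ$, determined by $I$ and the ticket alone. It is obtained by removing $\ell$ from the formula for $f$ and ignoring regularity. The run is \emph{faithful} if it is good and, for all $t\le T$, we have $f_t=f^\circ_t$ near $\bx_t$ and $\bq_t^\circ$ is the normalized gradient of $f_t$ at $\bx_t$.

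\begin{lemma}
\label{lemma:sim}
A simulated run is good with probability $1-O(1/T)$. If it is faithful with probability at least $0.92$, then there is an admissible triple on which the actual output of the method satisfies $\ell(\hat\bx)\ge0$ with probability at least $0.9$.
\end{lemma}
\begin{proof}
Let $\bx_{T+1}$ be the output rule of the method applied to the simulated queries, with the values and gradients of the stripped samples. Apply Lemma~\ref{lemma:copies} to $\bv$, taking as independent element the seed, $I$, $\bw$, and all the other parts of the tickets. Do the same for $\bw$. The failure probability is $O(\tau_w^4/m)=O(1/T)$. In particular, we obtain $|\ell(\bx_t)-\sigma N(\bx_t)/8|\le2\sigma^5N(\bx_t)$ for $t\le T+1$. So, the run is good and $\ell(\bx_{T+1})\ge0$.

By induction on $t$, a faithful run coincides with the actual run that has the same seed and tickets, and then $\hat\bx=\bx_{T+1}$. Thus, with probability at least $0.92-O(1/T)\ge0.9$, the triple is admissible and $\ell(\hat\bx)\ge0$. Some fixed triple does at least as well as this average.
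\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Take $k=1$, $I=\{i^\star\}$, and $n=\lceil600T^{3/4}\rceil$. For a regular ticket with index $i$, let $r=s-u_i$ and $f=H(ch)$, where
\[
h=r\quad\text{if }i\ne i^\star,\qquad\qquad h=1+r+H(\ell-r)\quad\text{if }i=i^\star~.
\]
The stripped sample omits the term $H(\ell-r)$. The map $(a,b)\mapsto a+H(b-a)$ is convex, nondecreasing in both arguments, and lies between $b-1/2$ and $\max(a,b)$. So, by Lemma~\ref{lemma:scale}, $h$ is convex, $O(1)$-Lipschitz, $O(1)$-smooth, and $h(\bx^\star)\le0$. For a small universal $c>0$, the samples are valid and $1$-smooth.

In the simulated run, always answer with the normalized gradient of $H(cr)$. This run, together with its tickets, is independent of $i^\star$. Suppose it is good. A round with index $i\ne i^\star$ satisfies the conditions for faithfulness by definition. So does a round in which $i=i^\star$ is not high, because then $r>s/2\ge\sigma N/4>\max(\ell,0)$.

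The index of round $t$ is independent of $(\bx_t,\tilde\bv_t)$. Hence, the probability that $\bx_t$ is tame and the index is both high and equal to $i^\star$ is at most $\frac{18}{\sigma n}\cdot\frac1n$. These probabilities sum to at most $0.05$, so Lemma~\ref{lemma:sim} applies. If $\ell(\hat\bx)\ge0$, every regular ticket with index $i^\star$ has $h(\hat\bx)\ge1/2$. This gives $F(\hat\bx)\ge H(c/2)/(2n)$.
\end{proof}

\section{No Adaptation to Local H\"older Smoothness with Normalized Stochastic Gradients}

Under the local condition, the lower bound can be raised to the Lipschitz rate.

\begin{theorem}
\label{thm:main}
There is a dimension $d\le3T^{13}$ in which, for every normalized method, some instance in $\bigcap_\nu\cP_\nu$ with a $1$-smooth objective $F$ gives
\[
F(\hat\bx)\ge\frac1{\sqrt T}\exp\left(-C\sqrt{\ln T\,\ln\ln T}\right)
\]
with probability at least $0.9$. Here, $C$ is a universal constant.
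\end{theorem}

Together with Theorem~\ref{thm:upper}, this shows that for every $\nu\in[0,1]$
\[
\sup_d\ \inf_{\text{normalized methods}}\ \sup_{\cP_\nu}\ \E F(\hat\bx)=T^{-1/2+o(1)}~.
\]
AdaGrad-norm has expected error at most $72/T$ on the hard instance. So, for $\nu=1$, discarding the norms essentially squares the number of samples needed.

The warm-up stops at $T^{-3/4}$ because one query can test about $\sqrt T$ candidates for $i^\star$, by making them high. To prevent this, I hide $k$ coordinates, and the samples with large loss take a maximum over them. A test now succeeds only if all $k$ are high. However, this creates a new leak: when one hidden coordinate is raised, the maximum moves to another one, and the frequencies of the answers reveal $I$. The other samples must cancel this change at every query point, while remaining convex.

The cancellation comes from the identity
\begin{equation}
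\label{eq:key}
\ln\big(\sqrt{s^2+u^2}-u\big)+\ln\big(\sqrt{s^2+u^2}+u\big)=2\ln s~.
\end{equation}
Each coordinate gets two convex pieces, one asking to increase it and one asking to decrease it. The active piece is chosen with probability proportional to its logarithm, after rescaling. By \eqref{eq:key}, all the coordinates have the same total weight, so one cannot tell which of them compete with each other. The random choice is made by the following classical race.

\begin{lemma}
\label{lemma:race}
Let $\theta_j$ be finitely many independent standard exponentials, and let $\lambda_j\ge0$ be weights, not all zero. The \emph{winner}, that is, the maximizer of $\lambda_j/\theta_j$, is almost surely unique, and equals $j$ with probability $\lambda_j/\sum_l\lambda_l$. If $|\lambda_j'-\lambda_j|\le\eta\lambda_j$ for all $j$, with $\eta<1$, then $\lambda$ and $\lambda'$ have the same winner with probability at least $1-2\eta$.
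\end{lemma}
\begin{proof}
The first claim holds because $\theta_j/\lambda_j$ is exponential with rate $\lambda_j$. The label $j$ wins both races if it wins after its weight is multiplied by $1-\eta$ and the others by $1+\eta$. These events are disjoint and have probabilities at least $\frac{1-\eta}{1+\eta}\lambda_j/\sum_l\lambda_l$. Now, sum over $j$.
\end{proof}

\paragraph{The pieces}
Set
\[
k=\left\lceil\sqrt{\frac{\ln T}{\ln\ln T}}\right\rceil,\qquad n=\left\lceil\frac{18\,T^{2/k}}\sigma\right\rceil,\qquad\eps=\sigma^3,\qquad\beta=\frac\sigma{10},\qquad\kappa=\frac1{10\ln(36/\eps)}~.
\]
Note that $k\le n\le T$ for large $T$. One more parameter, $\delta\in(0,\eps]$, will be chosen at the end of the proof. We need three auxiliary functions.
\begin{itemize}
\item For $b>0$, let $[r]_b=b+2bH(r/(2b))$. It is convex, nondecreasing, $1$-Lipschitz, and $(1/b)$-smooth. It equals $b$ for $r\le0$ and $r$ for $r\ge2b$.
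\item For $a\ge1$, let $\psi_a(r)=\eps(r/\eps)^a$ on $[\eps,36]$, extended to $\R$ by its tangent lines. It is convex, Lipschitz, and smooth, with $\psi_a'\ge1$ and $\psi_a(\eps)=\eps$.
\item Let $S_\delta(\phi)=\E\max_j(\phi_j+\delta U_j)$, with $U_j$ independent and uniform on $[-1,1]$. It is convex, nondecreasing, and lies between $\max_j\phi_j$ and $\max_j\phi_j+\delta$. An argument more than $2\delta$ below the maximum can be deleted without changing $S_\delta$ locally. The gradient is the law of the maximizing index, so comparing shifted uniform laws gives $\|\nabla S_\delta(\phi)-\nabla S_\delta(\phi')\|_1\le\|\phi-\phi'\|_1/\delta$.
\end{itemize}

Each $i\in[n]$ has three labels, with the pieces
\[
r_{i,-}=\sqrt{[s]_\eps^2+u_i^2}-u_i,\qquad r_{i,+}=\sqrt{[s]_\eps^2+u_i^2}+u_i-4\langle\tilde\bw,\bz\rangle,\qquad r_{i,0}=12(N-3)~.
\]
These are convex, Lipschitz, and smooth. For an admissible triple and a regular ticket, all of them are at most $\eps$ at $\bx^\star$; this is the purpose of the term in $\tilde\bw$. The third piece handles distant queries.

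The exponential variables in the ticket are denoted by $\theta_j$, for $j\in[n]\times\{-,+,0\}$. If the index of the ticket is in $I$, let $G=I$. Otherwise, let $G$ contain only that index. The sample will use the labels in $J=G\times\{-,+,0\}$. Call the ticket \emph{heavy} if
\[
G=I,\qquad\text{and}\qquad\theta_{i,-},\theta_{i,0}\in[1,1+\kappa],\quad\theta_{i,+}\ge3\quad\text{for all }i\in I,
\]
and \emph{light} otherwise. The probability $p$ of a heavy ticket satisfies
\begin{equation}
\label{eq:p}
\frac kn\ \ge\ p\ \ge\ \frac kn\left(\frac\kappa4\right)^{2k}e^{-3k}\ \ge\ \frac kn\left(\frac\kappa{20}\right)^{2k}~.
\end{equation}

\paragraph{Light samples}
For $j\in J$, let $a_j=(\max_{l\in J}\theta_l)/\theta_j$ and
\[
\phi_{i,\pm}=\psi_{a_{i,\pm}}(r_{i,\pm}),\qquad\phi_{i,0}=\psi_{a_{i,0}}(r_{i,0})+\frac{H(N-6)}\delta,\qquad h=S_\delta\big((\phi_j)_{j\in J}\big)-2\eps~.
\]
The function $h$ is convex, Lipschitz, and smooth, with constants bounded in terms of $T$, $\delta$, and the ticket. Choose $c>0$, as a measurable function of these, so that $ch$ is $\frac12$-Lipschitz and $\frac14$-smooth. The sample is $f=H(ch)$.

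\paragraph{Heavy samples}
These use the labels in $J'=I\times\{-,0\}$, with the pieces modified to be well below zero at $\bx^\star$. For $b>0$, let
\[
\rho(b,u)=\max_{-1\le\zeta\le4/5}\left(\sqrt{1-\zeta^2}\,b+\zeta u\right)=\begin{cases}\sqrt{b^2+u^2},&u\le4b/3,\\(3b+4u)/5,&u\ge4b/3~.\end{cases}
\]
This function is convex, $1$-Lipschitz, nondecreasing in $b$, and $(1/\beta)$-smooth on $\{b\ge\beta\}$. Define
\[
\tilde r_{i,-}=\rho([s]_\beta,u_i)-u_i,\qquad\tilde r_{i,0}=r_{i,0},\qquad\Psi_a(r)=r+\psi_a([r]_\beta)-[r]_\beta~.
\]
For $j\in J'$, let $a_j=(1+\kappa)/\theta_j\in[1,1+\kappa]$. The sample is $f=H(h/20)$, where
\[
\phi_j=\Psi_{a_j}(\tilde r_j),\qquad\qquad h=S_\delta\big((\phi_j)_{j\in J'},\ \ell\big)+\frac1{6k}~.
\]
The stripped sample omits the argument $\ell$.

For $a\in[1,1+\kappa]$, we have $1\le\psi_a'\le(1+\kappa)e^{1/10}\le3/2$, and $\psi_a''=O(1/\beta)$ almost everywhere on $[\beta,\infty)$. Since $\psi_a(r)-r$ is convex and nondecreasing, $\Psi_a$ is convex and $O(1/\sigma)$-smooth. Moreover,
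\begin{equation}
\label{eq:Psi}
1\le\Psi_a'\le\tfrac32,\qquad r\le\Psi_a(r)\le r+\tfrac12[r]_\beta,\qquad\Psi_a=\psi_a\text{ on }[2\beta,\infty),\qquad\partial_a\Psi_a(r)\ge\beta~.
\end{equation}
For the last inequality, $\partial_a\psi_a(r)=\psi_a(r)\ln(r/\eps)\ge\beta$ on $[\beta,36]$, and the slope of $\psi_a$ beyond $36$ increases with $a$.

\begin{lemma}
\label{lemma:valid}
For every admissible triple and $\delta\in(0,\eps]$, the instance belongs to $\bigcap_\nu\cP_\nu$ and $F$ is $1$-smooth. If $\ell(\bx)\ge0$, then $F(\bx)\ge\frac p2H(\frac1{120k})$.
\end{lemma}
\begin{proof}
Consider a regular ticket. If it is light, then $h(\bx^\star)\le\eps+\delta-2\eps\le0$, so the sample is valid. It is also $\frac12$-smooth, by the choice of $c$. If it is heavy, all the arguments of $S_\delta$ are convex, $18$-Lipschitz, and $O(1/\sigma)$-smooth. At $\bx^\star$ we have $\tilde r_{i,-}=\frac35\beta-\frac1{5k}$, $\tilde r_{i,0}\le-9$, and $\ell\le-1$. Hence, \eqref{eq:Psi} gives $h(\bx^\star)\le2\beta+\delta-\frac1{30k}\le0$, and the sample is valid. The last claim of the lemma follows from $h\ge\ell+\frac1{6k}$, because a ticket is heavy and regular with probability at least $p/2$.

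It remains to bound the contribution of the heavy samples to the smoothness of $F$. Fix regular copies $\tilde\bv,\tilde\bw$ and condition on the ticket being heavy. The exponents $a_j$ are then independent, with densities $O(1/\kappa)$. By the last inequality in \eqref{eq:Psi}, at any fixed $\bx$ the values $\phi_j(\bx)$ are independent, with densities $O(1/(\kappa\sigma))$. Say that there is a tie at $\bx$ if two arguments of $S_\delta$ are within $2\delta$. This has probability $O(k^2\delta/(\kappa\sigma))$.

Along any line, $\nabla f$ is Lipschitz. Almost everywhere, its derivative has norm $O(1/\sigma)$ if there is no tie, and $O(1/\sigma+k/\delta)$ otherwise. Integrating along segments and using Fubini's theorem, the conditional expectation of $f$ is $O(k^3/(\kappa\sigma))$-smooth. By \eqref{eq:p}, $p\le k\sigma T^{-2/k}$. So, the heavy samples contribute $O(k^4T^{-2/k}/\kappa)$, which is less than $1/2$ for large $T$.
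\end{proof}

The last step is to show that the normalized gradients do not reveal $I$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: A simulated run independent of $I$.}
At a tame point, define the weights
\[
\lambda_{i,\pm}=\ln\frac{\sqrt{s^2+u_i^2}\pm u_i}\eps,\qquad\qquad\lambda_{i,0}=\ln\frac{\max(r_{i,0},\eps)}\eps~.
\]
By Lemma~\ref{lemma:scale}, we have $[s]_\eps=[s]_\beta=s$ near such a point. The two numbers $\sqrt{s^2+u_i^2}\pm u_i$ are at most $3N$ and have product $s^2$, so
\begin{equation}
\label{eq:range}
\sigma^2N/12\le\sqrt{s^2+u_i^2}\pm u_i\le3N~.
\end{equation}
In particular, $\lambda_{i,\pm}\ge1$. By \eqref{eq:key}, the sum $W=\lambda_{i,-}+\lambda_{i,+}+\lambda_{i,0}$ does not depend on $i$.

The simulated answer at $\bx$ is zero if $\bx$ is not tame, and $\bx/\|\bx\|$ if $\bx$ is tame and $N>6$. Otherwise, it is the normalization of $\nabla r_j(\bx)$, where $j$ is the winner in $J$ for the weights $\lambda$.

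Condition on the triple, the seed, all the noisy copies, and the previous answers. In the last case, any given $i\in[n]$ belongs to exactly one possible group $G$, which is drawn with probability $|G|/n$ and has total weight $|G|W$. By Lemma~\ref{lemma:race}, a label $j$ of the coordinate $i$ is selected with probability
\[
\frac{|G|}n\cdot\frac{\lambda_j}{|G|\,W}=\frac{\lambda_j}{nW}~.
\]
This does not depend on $I$. By induction, the simulated queries and the noisy copies are jointly independent of $I$. They also do not depend on $\delta$.

\emph{Step 2: Two unlikely events.}
By this independence and Lemma~\ref{lemma:scale}, the probability that $\bx_t$ is tame and all the coordinates in $I$ are high is at most $(18/(\sigma n))^k\le T^{-2}$.

Next, let $\lambda_j'=\ln(\max(r_j,\eps)/\eps)$. These weights differ from $\lambda_j$ only through the term $4\langle\tilde\bw,\bz\rangle$. At a tame query that satisfies \eqref{eq:good}, this term changes $r_{i,+}$ by a relative amount of at most $48\sigma^3$, by \eqref{eq:range}. Thus, $|\lambda'_j-\lambda_j|\le50\sigma^3\lambda_j$ for all $j$. The exponential variables of the round are independent of the weights and of $J$. So, the two winners differ with conditional probability at most $100\sigma^3$.

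Let $\mathcal E$ be the event that the run is good and, in every round, some coordinate in $I$ is not high and $\lambda,\lambda'$ have the same unique winner in $J$. This event does not depend on $\delta$, and its probability is $1-O(1/T+T\sigma^3)\ge0.95$.

\emph{Step 3: Every outcome in $\mathcal E$ is faithful for all sufficiently small $\delta$.}
Fix the outcome and a round. In all cases $h>0$ at the query, by \eqref{eq:range} for light samples and by the bounds below for heavy ones. So, $\nabla f$ is a positive multiple of $\nabla h$.

Suppose first that $N>6$. For a light sample, the $\phi_{i,0}$ tend to infinity as $\delta\to0$, while the other arguments stay fixed. For a heavy sample, \eqref{eq:good}, \eqref{eq:Psi}, and \eqref{eq:range} give $\phi_{i,0}>6N$, $\phi_{i,-}\le4.5N$, and $\ell\le N$. In both cases, for small $\delta$ all the arguments except the $\phi_{i,0}$ can be deleted. Their gradients are positive multiples of $\bx$, as required.

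Now suppose that $N\le6$, so that $r_j\le36$ for all $j$. Then,
\begin{equation}
\label{eq:power}
\max\big(\psi_{a_j}(r_j),\eps\big)=\eps\exp(a_j\lambda_j'),
\end{equation}
and $a_j$ is proportional to $1/\theta_j$. For a light sample, it follows that the unique largest argument of $S_\delta$ is the one of the winner $j$. For small $\delta$, $\nabla h$ is a positive multiple of $\nabla r_j$, as required.

For a heavy sample, take $i\in I$ that is not high. Since $u_i<s/2$, we have $r_{i,-}>0.6s$. Each $j\in J'$ is of one of two kinds.
\begin{itemize}
\item If $r_j>0.4s$, then $\phi_j=\psi_{a_j}(r_j)$ near the query. Indeed, $0.4s\ge2\beta$, and $r_{i',-}>s/3$ is equivalent to $u_{i'}<4s/3$.
\item If $r_j\le0.4s$, then both $\phi_j$ and $\psi_{a_j}(r_j)$ are at most $\psi_{a_j}(0.4s)\le0.6s$, because $\tilde r_j\le r_j$.
\end{itemize}
The label $(i,-)$ is of the first kind and has $\phi_{i,-}>0.6s$, while $\ell\le\sigma N/7<0.6s$. By \eqref{eq:power}, the largest argument of $S_\delta$ is therefore a label of the first kind that maximizes $\lambda_j'/\theta_j$ over $J'$. The labels omitted from $J'$ cannot win, since for every $i'\in I$ and large $T$
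\[
\frac{\lambda'_{i',+}}{\theta_{i',+}}\le\frac13\ln\frac{36}{\sigma^3}<\frac1{1+\kappa}\ln\frac{0.3}{\sigma^2}\le\frac{\lambda'_{i,-}}{\theta_{i,-}}~.
\]
So, the largest argument is unique and belongs to the winner $j$ in $J$. For small $\delta$, we get $h=\psi_{a_j}(r_j)+\frac1{6k}$ near the query, with or without the argument $\ell$. This proves the claim of Step 3.

\emph{Step 4: Conclusion.}
By dominated convergence, there is a deterministic $\delta\in(0,\eps]$, depending on the method, for which the run is faithful with probability at least $0.92$. Lemma~\ref{lemma:sim} gives an admissible triple on which $\ell(\hat\bx)\ge0$ with probability at least $0.9$. On this event, Lemma~\ref{lemma:valid} and \eqref{eq:p} give
\[
F(\hat\bx)\ge\frac k{4n(120k)^2}\left(\frac\kappa{20}\right)^{2k}\ge\frac1{\sqrt T}\exp\left(-O\left(\frac{\ln T}k+k\ln\ln T\right)\right)~.
\]
Our choice of $k$ balances the two terms in the exponent.
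\end{proof}

Here is what the lower bounds say about some specific methods.

\paragraph{The black-box reduction}
Algorithm 1 of \citet{Orabona23}, run with stochastic gradients, is a normalized method for every choice of the online learner. This includes online gradient descent, FTRL/DA, and the parameter-free KT algorithm. Changing the final average does not help, since the output rule above is arbitrary. Neither does knowing $\nu$, $L$, or the bound on $\|\bx^\star\|$.

\paragraph{Minibatches and momentum}
A method that normalizes each sample and then averages, over a minibatch or through momentum, is covered, with $T$ the total number of samples. A method that averages first uses the relative norms of the samples, and is not covered. The minibatch method of \citet{Levy17} and the momentum method of \citet{CutkoskyM20} are of this second kind. Dividing by $\|\bg_t\|+b$ with $b>0$ is not covered either, because it retains the norm.

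\section{Related Work}

The closest work is \citet{Orabona23}, which provides the local condition and the reduction, and credits the main idea to \citet{Levy17}. Later results confirm that little is lost by discarding the norms of exact gradients. \citet{TakezawaG26} obtain the rate $T^{-(1+\nu)/2}$ for the last iterate of normalized gradient descent. \citet{RichtarikM26} reach the accelerated rate on smooth convex functions from gradient directions and low-dimensional searches.

For stochastic gradients, \citet{HazanLS15}, \citet{CutkoskyM20}, and \citet{YangLFH23} give examples on which normalized SGD fails. These examples concern specific update rules and rely on samples that point away from the solution, which interpolation excludes. Per-sample normalization and its bias are also studied in private learning \citep{BuWZK23}.

The rate $1/T$ for smooth losses under interpolation is in \citet{SrebroST10}, and \citet{WoodworthS21} give matching upper and lower bounds with minibatches. As far as I know, in this setting the best previous lower bound for general normalized methods was the one of order $1/T$ that holds for all methods.

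Some growth of the dimension is necessary in Theorem~\ref{thm:main}. \citet{GuptaGLMPW26} give a cutting-plane algorithm with $\sum_t\langle\bq_t,\bx_t-\bx^\star\rangle=O(\sqrt d)$ when the terms are nonnegative and $\bx^\star$ is in a ball of constant radius. On $1$-Lipschitz samples, this is a normalized method with error $O(\sqrt d/T)$. So, any such lower bound needs $d\ge T^{1-o(1)}$. I made no attempt to reduce the exponent $13$.

Several tools in the proofs are classical. Hiding directions in high dimension behind a maximum goes back to \citet{NemirovskiY83}; see \citet{WoodworthS16} for randomized methods. Local smoothing of hard instances is used by \citet{GuzmanN15}, and $S_\delta$ is a case of randomized smoothing \citep{DuchiBW12}. The race in Lemma~\ref{lemma:race} is the random utility form of the choice rule of \citet{Luce59}; see \citet{Yellott77}. It is also known that different distributions of preferences can have the same choice probabilities \citep{Fishburn98}. The new step here is to realize this ambiguity, through \eqref{eq:key}, with gradients of convex losses that share a minimizer.

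\section{Conclusion and Open Problems}

AdaGrad-norm and normalization adapt equally well to H\"older smoothness with exact gradients, but not with sampled ones. Under interpolation and local H\"older smoothness, the first keeps the exponent $(1+\nu)/2$, while the best exponent for the second is $1/2$.

Two gaps remain. I do not know whether the subpolynomial factor in Theorem~\ref{thm:main} can be removed. Also, the heavy samples in that theorem are not individually $O(1)$-smooth, although the objective is. When every sample is $1$-smooth, Theorems~\ref{thm:upper} and~\ref{thm:smooth} only place the optimal exponent in $[1/2,3/4]$, and its value is open.

\end{document}
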